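\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Res}{Res}

\title{\bf Exact Distribution of the Generalized Shiryaev--Roberts Stopping Time for Brownian Motion with Arbitrary Jumps and an Arbitrary Change-Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Polunchenko (2016) expressed the survival function of the Generalized Shiryaev--Roberts (GSR) stopping time as a series over the zeros of a Whittaker function, for Brownian observations and a change that occurs either at once or never. We extend this to every change-point and to every L\'evy log-likelihood ratio with a nonzero Gaussian part. No condition is placed on the jumps, so the statistic may overshoot its threshold. The survival function is a series of residues which, summed over an increasing sequence of discs, converges for all positive times. Truncation at radius $\varrho$ costs $O(\exp\{-\kappa t\varrho^{2/3}\})$. The terms are found in closed form when the upward jumps are mixed-exponential and the downward jumps are arbitrary. In every other case they are limits of these closed forms. We also show that jumps of arbitrarily small intensity can make all but finitely many eigenvalues nonreal, so that Sturm--Liouville theory no longer applies.

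\section{Introduction}

In sequential change-point detection one watches a random process whose law may change at an unknown time $\nu\in[0,\infty]$, and raises an alarm at a stopping time. An alarm before $\nu$ is false, and an alarm after $\nu$ comes with a delay. Both risks are determined by the law of the stopping time under $\Pr_\nu$, the measure corresponding to a change at $\nu$. This law is seldom known exactly.

We study the procedure of Shiryaev (1963) and Roberts (1966), with the headstart introduced by Moustakides et al.\ (2011). Let $Z_t$ be the log-likelihood ratio of ``$\nu=0$'' against ``$\nu=\infty$'' at time $t$. For a threshold $A>0$ and a headstart $r\in[0,A)$, the GSR statistic and stopping time are
\begin{equation}\label{eq:GSR}
R_t^r\triangleq re^{Z_t}+\int_0^te^{Z_t-Z_s}\,ds,\qquad \cS_A^r\triangleq\inf\{t\ge0\colon R_t^r\ge A\}.
\end{equation}
If the observed process $X$ is a standard Brownian motion that may gain a drift $\mu\ne0$, then $Z_t=\mu X_t-\mu^2t/2$.

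For that model the mean of $\cS_A^r$ is classical; see Pollak and Siegmund (1985). Polunchenko (2016) found the whole distribution under $\Pr_\infty$ and under $\Pr_0$, by a Sturm--Liouville expansion related to that of Linetsky (2004). The quasi-stationary distribution, the Laplace transform and the exponential limit law followed in Polunchenko (2017a,b). All of this work rests on $R^r$ being a diffusion.

When $Z$ jumps, much is known about the \emph{unstopped} statistic at an independent exponential time; see Patie (2009), Cai and Kou (2012), Kuznetsov (2012), Patie and Savov (2018) and, for $r>0$, Feng et al.\ (2019). For an Ornstein--Uhlenbeck process with additive noise, exponential upward jumps and arbitrary downward jumps, Borovkov and Novikov (2008) found the Laplace transform of the passage time. Patie and Savov (2021) gave spectral expansions for the related non-self-adjoint generalized Laguerre semigroups. We know of no published formula for the distribution of $\cS_A^r$ in a jump-diffusion model.

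Our setting is as follows. The process $Z$ has independent increments and $Z_0=0$. It evolves as one L\'evy process up to time $\nu$ and as another afterwards. In each regime its exponent has the form
\begin{equation}\label{eq:psi}
\psi(s)\triangleq\log\E e^{sZ_1}=as^2+bs+\int\bigl(e^{sz}-1-sz\one_{\{|z|\le1\}}\bigr)\Pi(dz),\qquad s\in\imath\mathbb{R},
\end{equation}
where $\imath^2=-1$. \emph{The only standing assumption is that $a>0$ in both regimes.} This covers every change between two locally equivalent L\'evy laws that shifts the drift of the Brownian component (Sato, 1999, Section~33). The two exponents need not be related, so misspecified procedures are covered too. We prove the following.
\begin{enumerate}
\item For every $\nu\in[0,\infty]$, the $\Pr_\nu$-survival function of $\cS_A^r$ is a convergent series of residues, with a truncation bound (Theorem~\ref{th:main}). The jumps may go both ways, have infinite variation and have no moments.
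\item The terms of the series have a closed form when the upward jumps are mixed-exponential (Theorem~\ref{th:closed}), and are limits of such closed forms in general (Theorem~\ref{th:limit}).
\item The spectrum need not be real (Proposition~\ref{pr:nonreal}), so in general no choice of speed measure makes the problem self-adjoint.
\end{enumerate}
Polunchenko's two formulae are obtained for $\Pi=0$ and $\nu\in\{0,\infty\}$.

Several tools are borrowed. Summing a non-self-adjoint expansion over well-chosen circles goes back to Keldysh and to Lidskii (1962). The exponent $2/3$ in our resolvent bound is the one familiar from Kolmogorov-type hypoelliptic operators (H\"ormander, 1967). The infinite product in Section~\ref{sec:closed} is a generalized gamma function in the manner of Webster (1997) and Patie and Savov (2018). Mellin--Barnes integrals of a similar kind were used for the unstopped statistic by Feng et al.\ (2019).

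Section~\ref{sec:prelim} sets up the operators and states the classical facts we need. Section~\ref{sec:main} derives the distribution. Section~\ref{sec:cases} works out three special cases, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We work with one regime at a time. Where both appear, the labels $\infty$ and $0$ mark pre-change and post-change objects. Put $\vartheta\triangleq x\,d/dx$. By It\^o's formula, $R^x$ is a Markov process with generator
\[
Lv(x)=v'(x)+a\vartheta^2v(x)+b\vartheta v(x)+\int\bigl[v(xe^z)-v(x)-z\one_{\{|z|\le1\}}\vartheta v(x)\bigr]\Pi(dz).
\]
Functions on $[0,A)$ are extended by zero to $[A,\infty)$. For bounded Borel $f$ and $\Re q>0$, let
\[
P_tf(x)\triangleq\E\bigl[f(R_t^x);\,\cS_A^x>t\bigr],\qquad G_qf(x)\triangleq\int_0^\infty e^{-qt}P_tf(x)\,dt .
\]
For $t\le\nu$ we have $\Pr_\nu(\cS_A^r>t)=\Pr_\infty(\cS_A^r>t)=P^\infty_t1(r)$. For finite $\nu$, the Markov property at time $\nu$ gives
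\begin{equation}\label{eq:markov}
\Pr_\nu(\cS_A^r>\nu+t)=P_\nu^\infty P_t^0\,1(r),\qquad t\ge0 .
\end{equation}
The corresponding Laplace transforms are
\begin{equation}\label{eq:transforms}
\begin{aligned}
g(q)&\triangleq G_q1(r)=\int_0^\infty e^{-qt}\,\Pr(\cS_A^r>t)\,dt,\\
\Psi(p,q)&\triangleq G^\infty_pG^0_q1(r)=\int_0^\infty\!\!\int_0^\infty e^{-p\nu-qt}\,\Pr_\nu(\cS_A^r>\nu+t)\,dt\,d\nu .
\end{aligned}
\end{equation}

The assumption $a>0$ has two simple consequences.

\medskip\noindent\textbf{(F1)} \emph{There are $C,c>0$ with $\sup_x\Pr(\cS_A^x>t)\le Ce^{-ct}$.}

Indeed, $R_1^x\ge R_1^0$, and $\Pr(R_1^0\ge A)>0$ because Wiener measure has full support. Now iterate with the Markov property.

\medskip\noindent\textbf{(F2)} \emph{Almost surely, $R^x$ spends positive time in $(A,\infty)$ during every interval $(\cS_A^x,\cS_A^x+\delta)$, and $\cS_B^x\to\cS_A^x$ as $B\to A$.}

To see this, write $\cS=\cS_A^x$, so that $R^x_{\cS+t}\ge A\exp(Z_{\cS+t}-Z_\cS)$. As $t\to0$, $Z_t/\sqrt t$ tends in law to a nondegenerate centered normal variable. By Blumenthal's law, $Z$ therefore enters $(0,\infty)$ immediately. The strong Markov property and right-continuity give the first claim and the limit as $B\downarrow A$. If $\tau=\lim_{B\uparrow A}\cS_B^x$, quasi-left-continuity gives $R^x_\tau\ge A$, whence $\tau=\cS$.

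\medskip
We also use two classical theorems. Here $s_n(K)$ denotes the $n$th singular value of an operator $K$.

\medskip\noindent\textbf{(T1)} (Gohberg and Krein, 1969, Section~IV.1 and Theorem~V.5.1.) \emph{Let $K$ be a trace class operator. Then $\det(I+wK)$ is entire in $w$ and vanishes exactly where $I+wK$ is not invertible. The function $\det(I+wK)(I+wK)^{-1}$ is also entire. Both are bounded in norm by $\prod_n(1+|w|s_n(K))$.}

\medskip\noindent\textbf{(T2)} (Levin, 1980, Chapter~I, Theorem~11, with $\eta=1/32$.) \emph{If $F$ is entire, $F(0)=1$ and $R>0$, then some $\varrho\in(R/2,R)$ satisfies $\min_{|q|=\varrho}|F(q)|\ge(\max_{|q|=2eR}|F(q)|)^{-7}$.}

\medskip
We shall work in the unweighted space $L^2=L^2((0,A),dx)$, with norm $\|\cdot\|$. The plan is to show that the contour of Laplace inversion can be bent to $\Re q\approx-|\Im q|^{2/3}$, while $G_q$ grows no faster than $\exp(C|q|^{1/2}\log|q|)$ on suitable circles. Since $1/2<2/3$, the contour can then be closed for every $t>0$. The letters $C,c$ denote positive constants that may change from line to line.

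\section{The Main Result}\label{sec:main}

\subsection{Resolvent estimates}

Fix $\varepsilon\in(0,1]$ with $\int_{|z|\le\varepsilon}z^2\,\Pi(dz)\le a/2$, and put $\ell\triangleq\Pi(|z|>\varepsilon)$. Deleting the jumps of absolute size above $\varepsilon$ leaves a process with exponent
\[
as^2+b_\varepsilon s+\int_{|z|\le\varepsilon}(e^{sz}-1-sz)\,\Pi(dz).
\]
Let $G_q^\circ$ be the corresponding version of $G_q$.

For $n\ge1$ put $h_n\triangleq2n^{-1}\log(n+1)$. Let $Q_n$ be the orthogonal projection of $L^2$ onto the span of the indicators of the intervals $[Ae^{-jh_n},Ae^{-(j-1)h_n})$, $1\le j\le n$. These intervals partition $[A(n+1)^{-2},A)$.

\begin{lemma}\label{le:small}
There is $\omega\ge1$ with the following property. For $\Re q\ge\omega$ and $f\in L^2$, the integral $u(x)=G_q^\circ f(x)$ converges absolutely at every $x\in[0,A)$, and
\begin{enumerate}
\item[(a)] $|u(x)|^2\le C_x\|f\|\,\|u\|$;
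\item[(b)] $\int_0^\delta|u|^2\,dx\le C\delta\,\|f\|\,\|u\|$ for all $\delta>0$;
\item[(c)] $\|u\|\le C|q|^{-2/3}\|f\|$;
\item[(d)] $\|u-Q_nu\|^2\le Ch_n^2\,\|f\|\,\|u\|$.
\end{enumerate}
The constants, including $\omega$, depend only on $a$, $A$ and an upper bound for $|b_\varepsilon|$, and $C_x$ also on $x$.
\end{lemma}

\begin{proof}
In this proof $Z$ and $R$ refer to the process without large jumps.

\emph{Step 1: soft killing.} Let $f\in C_c^\infty(0,A)$. Take a smooth $V$ that vanishes on $[0,A]$, is positive on $(A,\infty)$ and is eventually constant. For $M>0$ and $x\ge0$, set
\[
v(x)\triangleq\E\int_0^\infty\exp\Bigl\{-qt-M\int_0^tV(R_s^x)\,ds\Bigr\}f(R_t^x)\,dt .
\]
Let $Z_t^*=\sup_{s\le t}|Z_s|$. We have $\partial_xR_t^x=e^{Z_t}$, and $f(R_t^x)\ne0$ forces $x\le Ae^{Z_t^*}$. So the integrand and its first two $x$-derivatives are bounded by
\[
C_{M,f}\,(1+t)^2e^{-t\Re q}\,e^{6Z_t^*}\,(1+x)^{-4}.
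\]
The jumps are bounded, so Doob's inequality gives $\E e^{6Z_t^*}\le Ce^{Ct}$. Hence, for $\Re q\ge\omega$ with $\omega$ independent of $M$ and $f$, we have $v\in C^2[0,\infty)$ and $v,v',v''=O((1+x)^{-4})$. The Feynman--Kac equation therefore holds classically on $(0,\infty)$. By Taylor's formula in $\log x$, it reads
\begin{equation}\label{eq:FK}
(q+MV)v-v'-\mathcal{A}v=f,\qquad\mathcal{A}\triangleq\vartheta\mathcal{B}\vartheta+b_\varepsilon\vartheta,
\end{equation}
where
\[
\mathcal{B}w(x)\triangleq aw(x)+\int_{|z|\le\varepsilon}z^2\int_0^1(1-\tau)\,w(xe^{\tau z})\,d\tau\,\Pi(dz).
\]

\emph{Step 2: the energy bound.} Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_+$ refer to $L^2(0,\infty)$. There, dilation by $e^z$ has norm $e^{-z/2}$, so $\mathcal{B}-aI$ has norm at most $a/2$. Integration by parts gives
\[
\langle\mathcal{A}v,w\rangle=-\langle\mathcal{B}\vartheta v,\vartheta w+w\rangle+b_\varepsilon\langle\vartheta v,w\rangle .
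\]
It follows that
\begin{equation}\label{eq:form}
-\Re\langle\mathcal{A}v,v\rangle\ge\tfrac a4\|\vartheta v\|_+^2-C\|v\|_+^2,\qquad
|\langle\mathcal{A}v,w\rangle|\le C\|\vartheta v\|_+\bigl(\|\vartheta w\|_++\|w\|_+\bigr).
\end{equation}
Put $E\triangleq\|f\|\,\|v\|$, with both norms taken over $(0,A)$. Pair \eqref{eq:FK} with $v$, and note that $-\Re\langle v',v\rangle=|v(0)|^2/2$. After enlarging $\omega$, we obtain
\begin{equation}\label{eq:energy}
\Re q\,\|v\|_+^2+|v(0)|^2+\|\vartheta v\|_+^2\le CE,
\end{equation}
with $C$ independent of $M$. For $x>0$ we have $|v(x)|\le\int_x^\infty|v'|\le x^{-1/2}\|\vartheta v\|_+$. Thus $v$ satisfies (a).

\emph{Step 3: a second multiplier.} Let $\chi(x)=\min(x/\delta,1)$, so that $\|\vartheta(\chi v)\|_+\le\|\vartheta v\|_++\|v\|_+$. Pair \eqref{eq:FK} with $\chi v$. By \eqref{eq:form} and \eqref{eq:energy},
\begin{equation}\label{eq:chi}
\Bigl|\int_0^\infty(q+MV)\chi|v|^2\,dx-\int_0^\infty\chi v'\bar v\,dx\Bigr|\le CE,
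\end{equation}
uniformly in $\delta$. Since $-\Re\int\chi v'\bar v=(2\delta)^{-1}\int_0^\delta|v|^2$, taking the real part gives (b) for $v$.

Let $y=|\Im q|$. Since $\chi\le x/\delta$, taking the imaginary part in \eqref{eq:chi} gives
\[
y\int\chi|v|^2\le CE+\delta^{-1}\|\vartheta v\|_+\|v\|_+ .
\]
If $y\ge\Re q$, it follows that
\[
\|v\|_+^2\le\int_0^\delta|v|^2+\int\chi|v|^2\le C(\delta+y^{-1})E+C(y\delta)^{-1}E^{1/2}\|v\|_+ .
\]
The choice $\delta=y^{-2/3}$ yields $\|v\|_+^2\le C|q|^{-2/3}E$. If $y<\Re q$, the same bound follows from \eqref{eq:energy}. This is (c) for $v$.

On each interval $I$ in the definition of $Q_n$, Poincar\'e's inequality gives
\[
\int_I|v-Q_nv|^2\le(e^{h_n}-1)^2\int_I|\vartheta v|^2 .
\]
Sum over $I$, use \eqref{eq:energy}, and apply (b) with $\delta=A(n+1)^{-2}$. This gives (d) for $v$.

\emph{Step 4: limits.} By (F2), $v\to u$ pointwise and boundedly on $[0,A)$ as $M\to\infty$. So (a)--(d) hold for $f\in C_c^\infty(0,A)$. The finite measure $G_\omega^\circ(x,\cdot)$ has no atom at $0$, so by (a) and (c) it has a density in $L^2$. It dominates $G_q^\circ(x,\cdot)$ for $\Re q\ge\omega$. All the claims now extend to $f\in L^2$ by density.
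\end{proof}

Estimate (b) lets us restore the large jumps without any moment condition.

\begin{lemma}\label{le:all}
After enlarging $\omega$, for $\Re q\ge\omega$, $f\in L^2$, $x\in[0,A)$ and $n\ge1$,
\[
\|G_q\|\le C|q|^{-2/3},\quad|G_qf(x)|\le C_x\|f\|,\quad\|(I-Q_n)G_q\|\le Ch_n,\quad s_{n+1}(G_q)\le Ch_n^2 .
\]
The constants now depend also on an upper bound for $\ell$.
\end{lemma}

\begin{proof}
For $G_q^\circ$ the first three bounds follow from Lemma~\ref{le:small}. On the kernel of $Q_nG_q^\circ$, which has codimension at most $n$, part (d) gives $\|G_q^\circ f\|\le Ch_n^2\|f\|$. This is the fourth bound for $G_q^\circ$.

Let $Ju(x)\triangleq\int_{|z|>\varepsilon}u(xe^z)\,\Pi(dz)$. For $u=G_q^\circ f$ and every real $z$, part (b) gives
\[
\int_0^A|u(xe^z)|^2\,dx=e^{-z}\int_0^{Ae^z}|u|^2\,dx\le CA\,\|f\|\,\|u\| .
\]
By Minkowski's inequality and (c), $\|JG_q^\circ\|\le C\ell|q|^{-1/3}$. This is at most $1/2$ once $\omega$ is large. Splitting $P_tf$ according to the number of large jumps in $[0,t]$ gives
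\[
G_q=\sum_{k\ge0}G^\circ_{q+\ell}\,(JG^\circ_{q+\ell})^k=G^\circ_{q+\ell}\,(I-JG^\circ_{q+\ell})^{-1}.
\]
The last factor has norm at most $2$, so all four bounds pass to $G_q$.
\end{proof}

\subsection{The series}

By Lemma~\ref{le:all}, $K\triangleq G_\omega$ is of trace class. Put
\[
D(q)\triangleq\det\bigl(I+(q-\omega)K\bigr),\qquad\cR(q)\triangleq\bigl(I+(q-\omega)K\bigr)^{-1}.
\]
For $\Re q\ge\omega$ the resolvent identity gives
\begin{equation}\label{eq:cont}
G_q=K\cR(q),\qquad\cR(q)=I-(q-\omega)G_q .
\end{equation}
The first formula continues $G_q$ meromorphically to $\mathbb{C}$. It also continues each value $G_qf(x)$, because $f\mapsto Kf(x)$ is a bounded functional on $L^2$. In particular, it continues the transforms \eqref{eq:transforms}.

Let $\Sigma$ be the set of poles of $G_q$, that is, the spectrum of the killed generator. By \eqref{eq:cont} and (T1), it is the zero set of $D$. By (F1), $G_qf$ is analytic in a half-plane $\Re q>-c$ for all bounded $f$. Such $f$ are dense in $L^2$, so $\Sigma\subset\{\Re q\le-c\}$.

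\begin{lemma}\label{le:series}
There are $\kappa>0$, an integer $k_0$ and radii $\varrho_k\in(2^k,2^{k+1})$, $k\ge k_0$, with the following property. The set $\Sigma(k)\triangleq\Sigma\cap\{|q|<\varrho_k\}$ has $O(k2^{k/2})$ points, counting orders of poles, and the operators
\[
P_{t,k}\triangleq\sum_{\lambda\in\Sigma(k)}\Res_{q=\lambda}\,e^{qt}G_q
\]
satisfy, for bounded Borel $f$, $x\in[0,A)$ and $t\ge t_0>0$,
\[
\|(P_t-P_{t,k})f\|+|(P_t-P_{t,k})f(x)|\le C_{x,t_0}\exp\{-\kappa t\varrho_k^{2/3}\}\,\|f\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bending the contour.} For $q'=\omega+\imath y$,
\[
I+(q-\omega)K=\bigl(I+(q'-\omega)K\bigr)\bigl(I+(q-q')G_{q'}\bigr).
\]
Choose $c_1>0$ so that $c_1|y|^{2/3}\|G_{q'}\|\le1/2$ for all real $y$. Let $\Gamma$ be the curve $q=\omega-c_1|y|^{2/3}+\imath y$, oriented upward. The closed region between $\Gamma$ and the line $\Re q=\omega$ does not contain $0$. By the Neumann series and \eqref{eq:cont}, it contains no point of $\Sigma$, and $\|\cR(q)\|\le C(1+|q|)$ in it.

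Let $f$ be bounded and continuous on $[0,A)$. Laplace inversion on $\Re q=\omega$, followed by Cauchy's theorem, gives
\[
\int_0^t\frac{(t-s)^2}{2}P_sf(x)\,ds=\frac1{2\pi\imath}\int_\Gamma e^{qt}q^{-3}G_qf(x)\,dq .
\]
The right side is smooth in $t>0$, and $P_tf(x)$ is right-continuous in $t$. Differentiating three times from the right, we get
\begin{equation}\label{eq:inv}
P_tf(x)=\frac1{2\pi\imath}\int_\Gamma e^{qt}\,[K\cR(q)f](x)\,dq,\qquad t>0 .
\end{equation}
The monotone class theorem extends this to bounded Borel $f$.

\emph{Step 2: good circles.} Let $\varrho\ge2$. For $n\le\varrho^2$, Lemma~\ref{le:all} gives $s_n(K)\le C(\log\varrho)^2/n^2$. It also gives $\varrho\sum_{n>\varrho^2}s_n(K)\le C$. Since $\prod_n(1+y^2/n^2)\le e^{\pi y}$ for $y>0$,
\begin{equation}\label{eq:growth}
\prod_n\bigl(1+\varrho\,s_n(K)\bigr)\le\exp\{C\varrho^{1/2}\log\varrho\}.
\end{equation}
The count of poles follows from (T1) and Jensen's formula. Applying (T2) to $D(q)/D(0)$ and using (T1) again, we find $\varrho_k\in(2^k,2^{k+1})$ such that
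\[
\|\cR(q)\|\le\exp\{C\varrho_k^{1/2}\log\varrho_k\}\qquad\text{for }|q|=\varrho_k .
\]

\emph{Step 3: closing the contour.} For large $k$ the circle $|q|=\varrho_k$ meets $\Gamma$ at two points, both with $|y|\ge\varrho_k/2$. In \eqref{eq:inv}, replace the part of $\Gamma$ inside the circle by the arc to its left. The residues crossed add up to $P_{t,k}f(x)$. On the arc, $\Re q\le-2\kappa\varrho_k^{2/3}$ for a fixed small $\kappa>0$. So the integral of $\|e^{qt}\cR(q)\|$ over the new contour is at most
\[
2\pi\varrho_k\exp\{C\varrho_k^{1/2}\log\varrho_k-2\kappa t\varrho_k^{2/3}\}+C\int_{\varrho_k/2}^\infty y\exp\{-\tfrac12c_1ty^{2/3}\}\,dy .
\]
For $t\ge t_0$ and $\kappa$ small enough, this is at most $C_{t_0}\exp\{-\kappa t\varrho_k^{2/3}\}$. Applying $K$ gives both bounds.
\end{proof}

We can now state the distribution of the GSR stopping time.

\begin{theorem}\label{th:main}
Let the two regimes have arbitrary exponents \eqref{eq:psi} with $a>0$, and let $0\le r<A$. There are $\kappa>0$ and $k_0$, and for each $t_0>0$ a constant $C$, such that the following holds for all $j,k\ge k_0$ and $t\ge t_0$. For $\nu\in\{0,\infty\}$,
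\begin{equation}\label{eq:single}
\Bigl|\Pr_\nu(\cS_A^r>t)-\sum_{\lambda\in\Sigma_\nu(k)}\Res_{q=\lambda}\,e^{qt}g_\nu(q)\Bigr|\le C\exp\{-\kappa t\,2^{2k/3}\}.
\end{equation}
For $t_0\le\nu<\infty$,
\begin{multline}\label{eq:double}
\Bigl|\Pr_\nu(\cS_A^r>\nu+t)-\sum_{\lambda\in\Sigma_\infty(j)}\ \sum_{\lambda'\in\Sigma_0(k)}\Res_{p=\lambda}\,\Res_{q=\lambda'}\,e^{p\nu+qt}\,\Psi(p,q)\Bigr|\\
\le C\exp\{-\kappa\nu\,2^{2j/3}\}+C\exp\{-\kappa t\,2^{2k/3}\}.
\end{multline}
In particular, as $j,k\to\infty$, the series \eqref{eq:single} converges for all $t>0$, and the series \eqref{eq:double} for all $\nu,t\in(0,\infty)$.
\end{theorem}

\begin{proof}
For \eqref{eq:single}, take $f=1$ in Lemma~\ref{le:series}. By \eqref{eq:markov}, the difference in \eqref{eq:double} equals
\[
(P^\infty_\nu-P^\infty_{\nu,j})P_t^01(r)+P^\infty_{\nu,j}(P_t^0-P^0_{t,k})1(r).
\]
Lemma~\ref{le:series} bounds the first term. It also bounds the second, provided the functionals $f\mapsto P^\infty_{\nu,j}f(r)$ on $L^2$ are bounded uniformly in $j\ge k_0$ and $\nu\ge t_0$. For $j=k_0$ this holds because the sum is finite and its poles have negative real parts. For $j>k_0$, the lemma bounds the difference from the case $j=k_0$.
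\end{proof}

Each residue in \eqref{eq:single} is $e^{\lambda t}$ times a polynomial in $t$, which is constant if the pole is simple. Dividing the series in \eqref{eq:double} by $\Pr_\infty(\cS_A^r>\nu)$ gives the conditional law of the detection delay.

\begin{remark}\label{re:pure}
The assumption $a>0$ cannot simply be deleted. For a drop in the rate of a Poisson process $N$, one has $Z_t=ct-c'N_t$ with $c,c'>0$. Then $\cS_A^r$ has an atom at the positive time when the path without jumps reaches $A$. Its survival function is discontinuous there, so \eqref{eq:single} fails.
\end{remark}

\subsection{The terms in closed form}\label{sec:closed}

Let $\mathcal{E}$ be the class of exponents with $a>0$ whose L\'evy measure on $(0,\infty)$ is
\[
\Pi(dz)=\sum_{i=1}^m\alpha_ie^{-\rho_iz}\,dz,\qquad m\ge0,\quad\alpha_i\in\mathbb{R},\quad\rho_i>0,
\]
where no two of $\rho_0\triangleq0,\rho_1,\dots,\rho_m$ differ by an integer. On $(-\infty,0)$ the measure $\Pi$ is arbitrary.

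An exponent in $\mathcal{E}$ extends to $\Re s\ge0$, analytically in the interior apart from poles at $\rho_1,\dots,\rho_m$. By dominated convergence in the integral over $z<0$,
\begin{equation}\label{eq:asymp}
\psi(s)\sim as^2,\qquad\psi'(s)=O(|s|),\qquad\psi''(s)=O(1)\qquad(|s|\to\infty,\ \Re s\ge1).
\end{equation}

Call $w$ \emph{admissible} if $w=0$ or $\Re w>0$, and none of $w+1,w+2,\dots$ equals any $\rho_i$. All the $\rho_i$ and all nonnegative integers are admissible. Formally $Lx^s=sx^{s-1}+\psi(s)x^s$, so the equation $(L-q)f=x^w$ has the formal solution $\sum_{n\ge1}c_nx^{w+n}$, where
\[
c_n\triangleq\frac{\Gamma(w+1)}{\Gamma(w+n+1)}\prod_{k=1}^{n-1}\bigl(q-\psi(w+k)\bigr).
\]
This series generally diverges. We replace its tail by an integral, using
\begin{equation}\label{eq:product}
\mathsf{p}(z)\triangleq\lim_{n\to\infty}(an^2)^{z-1}\prod_{k=1}^n\frac{\psi(w+k)-q}{\psi(w+z+k-1)-q},\qquad
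\mathsf{k}(z)\triangleq\frac{\pi}{\sin\pi z}\,\frac{\Gamma(w+1)\,\mathsf{p}(z)}{\Gamma(w+z+1)} .
\end{equation}

\begin{lemma}\label{le:product}
Fix an admissible $w$ and let $q$ range over a disc. For every large integer $N$, the limit $\mathsf{p}(z)$ exists for $\Re z\ge N$, is analytic in $(z,q)$, and is bounded on each vertical strip there, uniformly in $q$. Moreover,
\[
\mathsf{p}(z+1)=\bigl(\psi(w+z)-q\bigr)\mathsf{p}(z),\qquad\mathsf{p}(n)=\prod_{k=1}^{n-1}\bigl(\psi(w+k)-q\bigr)\quad\text{for integers }n\ge N.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:asymp}, for large $N$ there is an analytic branch $F(s)=\log(\psi(s)-q)$ on $\Re s>N-1$ with $F(s)=\log a+2\log s+o(1)$ and $F''(s)=O(|s|^{-2})$. With $\{u\}$ the fractional part of $u$, the trapezoidal rule gives
\[
\sum_{k=0}^{n-1}F(s+k)=\int_s^{s+n}F+\frac{F(s)-F(s+n)}2+\frac12\int_0^n\{u\}(1-\{u\})F''(s+u)\,du .
\]
The last integral converges uniformly to a bounded analytic function. Subtract this identity at $s=w+z$ from the one at $s=w+N$, add $(z-N)\log(an^2)$, and let $n\to\infty$. We obtain locally uniform convergence in \eqref{eq:product}, together with
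\[
\mathsf{p}(z)=\prod_{k=1}^{N-1}\bigl(\psi(w+k)-q\bigr)\cdot\exp\Bigl\{\int_{w+N}^{w+z}F-\tfrac12F(w+z)+O(1)\Bigr\}.
\]
In a vertical strip, $\Im F(s)\to\pm\pi$ as $\Im s\to\pm\infty$. So the real part of the exponent is $-(\pi+o(1))|\Im z|$, and $\mathsf{p}$ is bounded. The two identities follow by telescoping \eqref{eq:product}.
\end{proof}

By Stirling's formula, $\mathsf{k}$ decays exponentially in vertical strips. Let $\phi(s)$ be defined at $w+1,w+2,\dots$, analytic in some right half-plane, and polynomially bounded on vertical strips there. For large $N$, define
\begin{equation}\label{eq:M}
\cM_{w,q}[\phi]\triangleq\sum_{n=1}^Nc_n\,\phi(w+n)+\frac1{2\pi\imath}\int_{\Re z=N+1/2}\mathsf{k}(z)\,\phi(w+z)\,dz .
\end{equation}
The functional always acts in the variable $s$. The residue of $\mathsf{k}$ at $z=n$ is $-c_n$, so \eqref{eq:M} does not depend on $N$. It is therefore entire in $q$.

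Now put
\[
\phi_0(s)\triangleq qA^s,\qquad\phi_i(s)\triangleq\frac{\alpha_i\,s\,A^{s-\rho_i}}{\rho_i(s-\rho_i)}\quad(1\le i\le m),
\]
and define a matrix $\mathbf{C}(q)$ and a vector $\mathbf{U}(q)$, with indices $0\le i,j\le m$, by
\[
\mathbf{C}_{ji}(q)\triangleq\delta_{ji}+\cM_{\rho_j,q}[\phi_i],\qquad\mathbf{U}_j(q)\triangleq\cM_{\rho_j,q}[A^s-r^s].
\]
Finally, write $g(q,w)\triangleq G_q[x^w](r)$, so that $g(q,0)=g(q)$.

\begin{theorem}\label{th:closed}
Let $\psi\in\mathcal{E}$. Then $\Sigma$ is the zero set of the entire function $\det\mathbf{C}(q)$. For $q\notin\Sigma$ and admissible $w$,
\begin{equation}\label{eq:closed}
g(q)=(\mathbf{C}^{-1}\mathbf{U})_0,\qquad
g(q,w)=\cM_{w,q}[A^s-r^s]-\sum_{i=0}^m\cM_{w,q}[\phi_i]\,(\mathbf{C}^{-1}\mathbf{U})_i .
\end{equation}
If both regimes belong to $\mathcal{E}$, then for $p\notin\Sigma_\infty$ and $q\notin\Sigma_0$,
\begin{equation}\label{eq:Psi}
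\Psi(p,q)=\sum_{j=0}^m\bigl(\mathbf{C}(q)^{-1}\bigr)_{0j}\,\cM_{\rho_j,q}\bigl[A^sg_\infty(p)-g_\infty(p,s)\bigr].
\end{equation}
In \eqref{eq:Psi}, $m$, $\rho_j$, $\mathbf{C}$ and $\cM$ are those of the post-change regime. The function $g_\infty(p,s)$ is given by \eqref{eq:closed}, and by continuity at the finitely many inadmissible $s$ with $\Re s>0$.
\end{theorem}

\begin{proof}
We have $(w+1)c_1=1$ and
\[
(w+n+1)c_{n+1}=\bigl(q-\psi(w+n)\bigr)c_n,\qquad(w+z+1)\mathsf{k}(z+1)=\bigl(q-\psi(w+z)\bigr)\mathsf{k}(z).
\]
Evaluate $\cM_{w,q}[sx^{s-1}]$ with $N+1$ in place of $N$, and shift $n$ and $z$ by one. This gives
\begin{equation}\label{eq:telescope}
\cM_{w,q}\bigl[sx^{s-1}+(\psi(s)-q)x^s\bigr]=x^w,\qquad x>0 .
\end{equation}

Next, let $\Re s\ge1$ with $s\ne\rho_i$ for all $i$, and put $v_s(x)\triangleq(A^s-x^s)\one_{\{x<A\}}$. For $0<x<A$,
\[
\int_0^{\log(A/x)}(xe^z)^se^{-\rho z}\,dz=\frac{x^s}{\rho-s}+\frac{A^{s-\rho}x^\rho}{s-\rho}.
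\]
The first term on the right is the one accounted for by $\psi(s)x^s$. Using this identity at $s$ and at $0$, we find
\begin{equation}\label{eq:Lv}
(q-L)v_s(x)=sx^{s-1}+(\psi(s)-q)x^s+\sum_{i=0}^m\phi_i(s)\,x^{\rho_i},\qquad0<x<A .
\end{equation}
Upward jumps occur at a finite rate. Between them, the stopped process stays in $[0,A]$, where $v_s$ agrees with $A^s-x^s$ and $v_s',\vartheta v_s,\vartheta^2v_s$ are bounded. It\^o's formula and compensation of the upward jumps therefore give
\[
v_s(r)=G_q[(q-L)v_s](r),\qquad\Re q>0 .
\]
(For $r=0$, start at a small positive time and let it tend to zero.)

Apply $\cM_{w,q}$ to this identity. Fubini's theorem applies because \eqref{eq:Lv} is polynomially bounded on the line of integration, uniformly in $x$. By \eqref{eq:telescope},
\begin{equation}\label{eq:system}
\cM_{w,q}[A^s-r^s]=g(q,w)+\sum_{i=0}^m\cM_{w,q}[\phi_i]\,g(q,\rho_i).
\end{equation}
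By analytic continuation this holds for all $q\notin\Sigma$. Taking $w=\rho_0,\dots,\rho_m$ gives $\mathbf{U}=\mathbf{C}\mathbf{g}$, where $\mathbf{g}_i=g(q,\rho_i)$.

As $r\to0$, \eqref{eq:M} gives $\cM_{\rho_j,q}[r^s]\sim r^{\rho_j+1}/(\rho_j+1)$. So $\mathbf{U}_0,\dots,\mathbf{U}_m$ are linearly independent functions of $r$. Since $\mathbf{C}$ does not depend on $r$, it must be invertible for $q\notin\Sigma$. Now \eqref{eq:closed} follows from \eqref{eq:system}.

Conversely, suppose $\det\mathbf{C}(\lambda)\ne0$. By \eqref{eq:closed}, $g(q,w)$ is regular at $q=\lambda$ for all $r$ and all integers $w\ge0$. The principal part of $G_q$ at $\lambda$ then annihilates all polynomials, so it vanishes, and $\lambda\notin\Sigma$.

Finally, \eqref{eq:closed} says that $G_q^01(x)=\sum_j(\mathbf{C}^{-1})_{0j}\cM_{\rho_j,q}[A^s-x^s]$, and the integrals converge in $L^2$. Applying the bounded functional $f\mapsto G_p^\infty f(r)$ gives \eqref{eq:Psi}.
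\end{proof}

\subsection{Arbitrary upward jumps}

Every exponent with $a>0$ is a pointwise limit on $\imath\mathbb{R}$ of exponents in $\mathcal{E}$ with the same $a$. To construct them, discard the compensated upward jumps below a small level. Approximate the remaining finite measure on $(0,\infty)$ weakly by a finite mixture of Erlang laws. Then replace each Erlang law by that of a sum of independent exponential variables whose rates are slightly perturbed into general position.

Such convergence gives no direct information in the left half-plane, where the residues are taken. The uniform constants in Lemma~\ref{le:all} supply it.

\begin{theorem}\label{th:limit}
In each regime, let $\psi^{(n)}\in\mathcal{E}$ have the same $a>0$ as $\psi$, and let $\psi^{(n)}\to\psi$ pointwise on $\imath\mathbb{R}$. Then the closed forms \eqref{eq:closed} and \eqref{eq:Psi} satisfy $g^{(n)}\to g$ locally uniformly on $\mathbb{C}\setminus\Sigma$, and $\Psi^{(n)}\to\Psi$ locally uniformly on $(\mathbb{C}\setminus\Sigma_\infty)\times(\mathbb{C}\setminus\Sigma_0)$. Hence every term in \eqref{eq:single} and \eqref{eq:double} is the limit of the corresponding integrals of closed forms over fixed small circles around the poles.
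\end{theorem}

\begin{proof}
We use two standard consequences of $\psi^{(n)}\to\psi$ (Kallenberg, 2002, Theorems~15.14 and~15.17). First, if $\Pi(\{\pm\varepsilon\})=0$, then the quantities $b_\varepsilon$, $\ell$ and $2a+\int_{|z|\le\varepsilon}z^2\Pi(dz)$ converge. So Lemma~\ref{le:all} holds for all large $n$ with common $\varepsilon$, $\omega$ and constants. Second, the processes can be coupled so that $Z^{(n)}\to Z$ locally uniformly in probability.

Under this coupling the statistics \eqref{eq:GSR} converge in the same sense, and by (F2) the stopping times converge in probability. Write $K_n=G_\omega^{(n)}$. For $f\in C_c(0,A)$, bounded convergence gives $K_nf\to Kf$ at every point and in $L^2$. The uniform bounds extend both statements to all $f\in L^2$.

Let $q_n\to q\notin\Sigma$. We claim that $\cR_n(q_n)$ exists and is bounded uniformly for large $n$. Otherwise, along a subsequence, there are unit vectors $e_n$ with $e_n+(q_n-\omega)K_ne_n\to0$. The bounded sequence $K_ne_n$ is precompact, because $\|(I-Q_j)K_n\|\le Ch_j$ for all $j$. So a further subsequence of $e_n$ converges to a unit vector $e$ with $e+(q-\omega)Ke=0$. This contradicts $q\notin\Sigma$.

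Now let $f_n\to f$ in $L^2$, and put $u=\cR(q)f$. Then
\[
\cR_n(q_n)f_n-u=\cR_n(q_n)\bigl[f_n-u-(q_n-\omega)K_nu\bigr]\to0 .
\]
Applying $K_n$ shows that $G^{(n)}_{q_n}f_n\to G_qf$ in $L^2$ and at $r$. Use this once for $g$ and twice for $\Psi$. Convergence along every convergent sequence of arguments implies locally uniform convergence.
\end{proof}

\section{A Study of Special Cases}\label{sec:cases}

When there are no upward jumps, $m=0$, and Theorem~\ref{th:closed} becomes
\begin{equation}\label{eq:H}
g(q)=\frac1q\Bigl(1-\frac{H_q(r)}{H_q(A)}\Bigr),\qquad H_q(x)\triangleq1+q\,\cM_{0,q}[x^s],\qquad\Sigma=\{q\colon H_q(A)=0\}.
\end{equation}
Suppose also that $\psi$ is rational, with $\psi(s)-q=a\prod_j(s-\zeta_j)/\prod_l(s+\eta_l)$, and that no $\zeta_j$ is a nonnegative integer. Gauss's product for $\Gamma$ evaluates \eqref{eq:product}, and we get
\begin{equation}\label{eq:MB}
H_q(x)=\frac1{2\pi\imath}\int\Gamma(-z)\prod_j\frac{\Gamma(z-\zeta_j)}{\Gamma(-\zeta_j)}\prod_l\frac{\Gamma(\eta_l)}{\Gamma(z+\eta_l)}\,(ax)^z\,dz .
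\end{equation}
The contour runs upward, with $0,1,2,\dots$ on its right and the other poles on its left. This is a Meijer $G$-function.

\subsection{Brownian motion}

Let $Z_t=\mu X_t-\mu^2t/2$, where $X$ has true drift $\theta\mu$ for some real $\theta$. Then $\psi(s)=\tfrac12\mu^2\bigl(s^2+(2\theta-1)s\bigr)$. Formula \eqref{eq:MB} is Barnes's integral for the Whittaker function (Olver et al., 2010, Section~13.16):
\[
H_q(x)=u^{\theta-1}e^{u/2}\,W_{1-\theta,\gamma}(u),\qquad u=\frac2{\mu^2x},\qquad\gamma^2=\Bigl(\theta-\frac12\Bigr)^2+\frac{2q}{\mu^2}.
\]
Here the poles are real and simple, by Sturm--Liouville theory. By \eqref{eq:H}, the term of \eqref{eq:single} at $\lambda$ is $-e^{\lambda t}H_\lambda(r)/\bigl(\lambda\,\partial_qH_q(A)|_{q=\lambda}\bigr)$. For $\theta\in\{0,1\}$ and $\gamma\ne0$ it equals
\[
e^{\mu^2(4\gamma^2-1)t/8}\,\frac{8\gamma}{1-4\gamma^2}\Bigl(\frac rA\Bigr)^{1-\theta}e^{\frac1{\mu^2r}-\frac1{\mu^2A}}\,\frac{W_{1-\theta,\gamma}\bigl(2/(\mu^2r)\bigr)}{\partial_\gamma W_{1-\theta,\gamma}\bigl(2/(\mu^2A)\bigr)} .
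\]
These are exactly the terms of the two final formulae of Polunchenko (2016, Section~3).

\subsection{A first-moment check with overshoot}

Take a correctly specified pre-change regime, so that $\psi(1)=0$, with $m=1$ and $\rho_1=\rho>1$. Then $\cM_{0,0}[\phi]=\phi(1)$, and \eqref{eq:system} at $w=q=0$ reads
\[
A-r=\E_\infty\cS_A^r-\frac{\alpha_1A^{1-\rho}}{\rho(\rho-1)}\,g(0,\rho).
\]
From $x$, the statistic jumps over $A$ at rate $\alpha_1\rho^{-1}(x/A)^\rho$. So the probability of an overshoot is $\alpha_1\rho^{-1}A^{-\rho}g(0,\rho)$, and
\[
\E_\infty\cS_A^r=A-r+\frac A{\rho-1}\,\Pr_\infty\bigl(R^r_{\cS_A^r}>A\bigr).
\]
This agrees with optional stopping of the martingale $R_t^r-r-t$, because an overshoot, when it occurs, has mean $A/(\rho-1)$.

\subsection{Rare jumps make the spectrum nonreal}

\begin{proposition}\label{pr:nonreal}
Let $\psi(s)=as^2+bs-\beta s/(s+\eta)$ with $a,\beta,\eta>0$, so that $Z$ has exponential downward jumps at rate $\beta$. For every $A>0$, the set $\Sigma$ is infinite and contains only finitely many real points.
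\end{proposition}

\begin{proof}
Let $q=-ay^2$ with $y\to+\infty$. The equation $\psi(s)=q$ has conjugate roots $\zeta_{1,2}=\pm\imath y+O(1)$ and a real root $\zeta_3$ with $\zeta_3+\eta\sim\beta\eta/q$. The integral \eqref{eq:MB} is of type $G^{1,3}_{3,2}$, so its contour may be closed to the left (Olver et al., 2010, Section~16.17). Thus $H_q(A)=\sum_{k=1}^3\sum_{n\ge0}T_{k,n}$, where $T_{k,n}$ is the residue at $\zeta_k-n$. Explicitly,
\begin{gather*}
T_{k,0}=\frac{(aA)^{\zeta_k}\,\Gamma(\eta)}{\Gamma(\zeta_k+\eta)}\prod_{j\ne k}\frac{\Gamma(\zeta_k-\zeta_j)}{\Gamma(-\zeta_j)},\\
\frac{T_{k,n+1}}{T_{k,n}}=\frac{(\zeta_k-n)(\zeta_k+\eta-n-1)}{aA\,(n+1)\prod_{j\ne k}(\zeta_k-\zeta_j-n-1)} .
\end{gather*}
For $k=1,2$ the ratio is $O(1/(n+1))$ uniformly in $y$, and Stirling's formula gives $T_{k,0}=O(y^Ce^{-\pi y/2})$. For $k=3$ the ratio is $O(1/y)$ uniformly in $n$, and $T_{3,0}\sim(aA)^{-\eta}\Gamma(\eta)(\zeta_3+\eta)y^{-2\eta}$. Therefore
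\begin{equation}\label{eq:negative}
H_q(A)\sim-\beta\,\Gamma(\eta+1)\,A^{-\eta}\,|q|^{-1-\eta}\qquad\text{as }q\to-\infty .
\end{equation}
Since $\Sigma$ is discrete and lies in the left half-plane, it has finitely many real points.

By \eqref{eq:H} with $r=0$, we have $1/H_q(A)=1-qG_q1(0)$. By (T1) and \eqref{eq:growth}, the entire function $H_q(A)$ is then a quotient of entire functions of order at most $1/2$. So its own order is at most $1/2$. If it had finitely many zeros, Hadamard's theorem would make it a polynomial, which contradicts \eqref{eq:negative}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The exact series for the distribution of the GSR stopping time, known for Brownian observations with $\nu\in\{0,\infty\}$, holds for every change-point and every L\'evy log-likelihood ratio with a Gaussian part. Its terms come from a finite matrix of Mellin--Barnes integrals for a dense class of models, and from limits of these for all others.

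Two questions remain. The series is summed over the discs $|q|<\varrho_k$, and we have not shown that this grouping can be dropped when jumps are present. Also, Remark~\ref{re:pure} shows that Theorem~\ref{th:main} fails for some models without a Gaussian part, and we have not determined for which of them it holds.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Borovkov, K. and Novikov, A. (2008). On exit times of L\'evy-driven Ornstein--Uhlenbeck processes, \emph{Statistics \& Probability Letters} 78; arXiv:0709.1746.
\item Cai, N. and Kou, S. (2012). Pricing Asian options under a hyper-exponential jump diffusion model, \emph{Operations Research} 60: 64--77.
\item Feng, R., Kuznetsov, A., and Yang, F. (2019). Exponential functionals of L\'evy processes and variable annuity guaranteed benefits, \emph{Stochastic Processes and Their Applications} 129; arXiv:1610.00577.
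\item Gohberg, I. C. and Krein, M. G. (1969). \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Providence: American Mathematical Society.
\item H\"ormander, L. (1967). Hypoelliptic second order differential equations, \emph{Acta Mathematica} 119: 147--171.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition, New York: Springer.
\item Kuznetsov, A. (2012). On the distribution of exponential functionals for L\'evy processes with jumps of rational transform, \emph{Stochastic Processes and Their Applications} 122; arXiv:1011.3856.
\item Levin, B. Ja. (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition, Providence: American Mathematical Society.
\item Lidskii, V. B. (1962). Summability of series in terms of the principal vectors of non-selfadjoint operators, \emph{Trudy Moskovskogo Matematicheskogo Obshchestva} 11: 3--35.
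\item Linetsky, V. (2004). Spectral expansions for Asian (average price) options, \emph{Operations Research} 52: 856--867.
\item Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures, \emph{Statistica Sinica} 21: 571--596.
\item Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}, Cambridge: Cambridge University Press.
\item Patie, P. (2009). Law of the exponential functional of one-sided L\'evy processes and Asian options, \emph{Comptes Rendus Math\'ematique} 347: 407--411.
\item Patie, P. and Savov, M. (2018). Bernstein-gamma functions and exponential functionals of L\'evy processes, \emph{Electronic Journal of Probability} 23, paper 75.
\item Patie, P. and Savov, M. (2021). Spectral expansions of non-self-adjoint generalized Laguerre semigroups, \emph{Memoirs of the American Mathematical Society} 272; arXiv:1506.01625.
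\item Pollak, M. and Siegmund, D. (1985). A diffusion process and its applications to detecting a change in the drift of Brownian motion, \emph{Biometrika} 72: 267--280.
\item Polunchenko, A. S. (2016). Exact distribution of the Generalized Shiryaev--Roberts stopping time under the minimax Brownian motion setup, \emph{Sequential Analysis} 35; arXiv:1601.04262.
\item Polunchenko, A. S. (2017a). On the quasi-stationary distribution of the Shiryaev--Roberts diffusion, \emph{Sequential Analysis} 36; arXiv:1606.06658.
\item Polunchenko, A. S. (2017b). Asymptotic exponentiality of the first exit time of the Shiryaev--Roberts diffusion with constant positive drift, \emph{Sequential Analysis} 36; arXiv:1702.08900.
\item Roberts, S. W. (1966). A comparison of some control chart procedures, \emph{Technometrics} 8: 411--430.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge: Cambridge University Press.
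\item Shiryaev, A. N. (1963). On optimum methods in quickest detection problems, \emph{Theory of Probability and Its Applications} 8: 22--46.
\item Webster, R. (1997). Log-convex solutions to the functional equation $f(x+1)=g(x)f(x)$: $\Gamma$-type functions, \emph{Journal of Mathematical Analysis and Applications} 209: 605--623.
\end{list}

\end{document}
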